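# Unifying stochastic and adversarial Bandits with Knapsack with one coin: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Rangi, Franceschetti and Tran-Thanh state that one algorithm for Bandits with Knapsack, EXP3++.BwK, has regret $O(\log^2 B)$ in the stochastic setting and $O(\sqrt{BK\log K})$ in the adversarial setting, where $B$ is the budget and $K$ is the number of actions. We show that this result is false as stated. The adversarial bound fails for every algorithm, and the stochastic bound fails for EXP3++.BwK when costs are random. We then give a short proof of a corrected result. The algorithm needs one new rule: repeat the chosen action until a coin whose bias is the observed cost lands heads. With this rule, the stochastic bound holds in its full stated generality. The adversarial bound holds with an additive term measuring how much the costs of the actions differ, and this term is unavoidable. Finally, the same proof gives the guarantees that survive for the original algorithm.

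## 1 Introduction

In a Multi-Armed Bandit (MAB) problem, a player learns about a set of actions only by trying them. When trials consume money or material, the length of the game depends on the player's choices. Bandits with Knapsack (BwK) models this situation. In the version studied here, an action yields a reward in $[0,1]$ and costs between $c=c_{\min}>0$ and $1$, and play ends when a budget $B$ is exhausted.

Rewards and costs may be i.i.d. over time (stochastic BwK) or fixed in advance by an adversary (adversarial BwK). The main result of Rangi, Franceschetti and Tran-Thanh [RFT, Theorems 3 and 4] is that EXP3++.BwK has regret

$$
O\Bigg(\sum_{i:\Delta(i)>0}\frac{\log^2(B/c)}{c^2\Delta(i)}\Bigg)
\qquad\text{and}\qquad
O\Bigg(\sqrt{\frac{BK\log K}{c^3}}\Bigg)
\tag{1}
$$

in the two settings respectively. Here $\Delta(i)$ is the gap of action $i$ in expected reward per unit of expected cost.

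**Neither claim is true as stated, so we prove a corrected theorem.** We make three contributions, summarized in Table 1.

First, we show that every algorithm has linear adversarial regret in the worst case. The cause is the *cost spread*

$$S=\sum_{t\le B/c}\ \max_{i,j}|c_t(i)-c_t(j)|,$$

where $c_t(i)$ is the cost of action $i$ in round $t$.

Second, we reduce BwK to an ordinary MAB problem by tossing one coin per round, and we give a short analysis of EXP3++. This proves the first bound in (1) for all distributions and any number of optimal actions. It also proves the second bound with $S/c$ added. The only concentration result used is Hoeffding's inequality.

Third, we apply the same analysis to EXP3++.BwK itself.

| Algorithm | Stochastic regret | Adversarial regret |
|---|---|---|
| Any algorithm | | at least $S/2$ on some instance (Theorem 1) |
| EXP3++ with the coin | first bound in (1) (Theorem 2) | $(5\sqrt{BK\log K}+S)/c$ (Theorem 3) |
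| EXP3++.BwK | first bound in (1) for fixed costs; can be linear for random costs (Theorem 4) | second bound in (1) for efficiencies over the rounds played (Theorem 4) |

*Table 1: Results of this paper.*

### 1.1 Related Work

Bubeck and Slivkins [BS] posed the "best of both worlds" problem for MAB. EXP3++ is due to Seldin and Slivkins [SS], and we use the parameters of Seldin and Lugosi [SL]. The proof in [SL] is the closest to ours, and the nine lemmas behind [RFT, Theorem 3] follow it. It derives high-probability lower bounds on the pull counts and then on the gap estimates. It then controls the range and variance of a martingale and applies a variant of Bernstein's inequality.

We need no lower bound on pull counts, because exploration can be charged to pulls of the action or of an optimal action. We also need no martingale tail bound, because the weight of an action is itself bounded by an exponential supermartingale. We keep from [SL] the confidence intervals and the split into early and late steps. The charging resembles the analysis of UCB1 [ACF], and the one-step moment estimate is the classical one behind Bernstein's inequality. Our adversarial bandit lemma is the standard argument [BC, SS], run up to a stopping time.

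Tsallis-INF [ZS] has better rates than EXP3++ for ordinary MAB. The shortest analysis of it that we know, by Lee and Orabona [LO], uses a local-norm bound for follow-the-regularized-leader and assumes a unique optimal action. The bound (1) allows ties, which require further analysis for Tsallis-INF [I]. These works do not treat costs.

The coin is a form of sampling with probability proportional to size, a classical way to make ratio estimates unbiased [L]. Streeter and Golovin [SG] use random acceptance to equalize expected durations of actions. Xia et al. [X] toss a coin with the same bias as ours to update a posterior, and inequality (3) below is essentially their Lemma 2. We are not aware of an earlier use of the coin to reduce BwK to MAB.

Our lower bound adapts the spend-or-save example of Immorlica et al. [ISSS], which uses a time horizon and a free action. Both [ISSS] and [FT] cite [RFT] for sublinear regret when there is no horizon and costs are positive. Theorem 1 shows that the obstruction persists in that model.

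## 2 Problem Formulation

There are $K\ge2$ actions and a budget $B\ge1$. In round $t$, action $i$ has reward $r_t(i)\in[0,1]$, cost $c_t(i)\in[c,1]$ and efficiency $e_t(i)=r_t(i)/c_t(i)$. The player knows $c$, chooses $i_t$, and observes the reward and cost of that action only. The first round that cannot be paid for ends the game and earns nothing.

Let $\tau$ be the number of completed rounds. The gain of a strategy $\mathcal A$ is $G(\mathcal A)=\mathbf E\sum_{t\le\tau}r_t(i_t)$. For the analysis, we let the strategy continue forever, ignoring the budget. Then

$$\tau+1\le n:=\lfloor B/c\rfloor+1,\qquad B<\sum_{t\le\tau+1}c_t(i_t)\le B+1 .$$

In the **stochastic setting**, the outcomes of different rounds are i.i.d. Action $i$ has mean reward $\mu(i)$ and mean cost $\rho(i)$. Put $e(i)=\mu(i)/\rho(i)$, $e^*=\max_i e(i)$ and $\Delta(i)=e^*-e(i)$. The regret is $R(\mathcal A)=\sup_{\mathcal A'}G(\mathcal A')-G(\mathcal A)$, where $\mathcal A'$ may know the distributions.

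The action $i_t$ and the event $\{t\le\tau+1\}$ are determined before the outcomes of round $t$ are drawn. Hence

$$W(\mathcal A):=\mathbf E\sum_{t\le\tau+1}c_t(i_t)\Delta(i_t)=\mathbf E\sum_{t\le\tau+1}\big(e^*c_t(i_t)-r_t(i_t)\big).$$

Every strategy therefore satisfies

$$e^*B-1-W(\mathcal A)\le G(\mathcal A)\le e^*(B+1)-W(\mathcal A).\tag{2}$$

Since $W\ge0$ and $e^*\le1/c$, it follows that

$$R(\mathcal A)\le W(\mathcal A)+2/c.\tag{3}$$

In the **adversarial setting**, all rewards and costs are fixed before play. Always playing $i$ completes $T(i)$ rounds and earns $G(i)=\sum_{t\le T(i)}r_t(i)$. The regret is $R(\mathcal A)=\max_iG(i)-G(\mathcal A)$. The analysis in [RFT, Eq. (5)] uses the surrogate

$$\mathbf E\Bigg[z\Bigg(\sum_{t\le T(i^*)}e_t(i^*)-\sum_{t\le\tau}e_t(i_t)\Bigg)\Bigg].\tag{4}$$

Here $i^*$ maximizes the first sum, and $z$ is the larger of $B/T(i^*)$ and the player's average cost per round.

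## 3 Adversarial BwK

We first show that an adversarial guarantee must depend on the cost spread.

**Theorem 1.** *Let $K=2$ and $c=1/2$, and let $1\le h\le B$ be integers. For every strategy $\mathcal A$, there is an adversary with $S=h/2$ and $R(\mathcal A)\ge S/2$. In particular, the worst-case regret is at least $B/4$. The worst-case value of (4), with or without the factor $z$, is also at least $B/4$.*

*Proof.* In the first $h$ rounds, action 1 has reward $1/2$ and cost $1$, and action 2 has reward $0$ and cost $1/2$. Afterwards, both actions have cost $1/2$ and reward $b\in\{0,1\}$. Let $X$ be the number of plays of action 1 in the first $h$ rounds. Its law does not depend on $b$, and at most $2B-h-X$ further rounds can be paid for.

If $b=0$, action 1 earns $h/2$ and the player earns $X/2$. If $b=1$, action 2 earns $2B-h$ and the player earns at most $2B-h-X/2$. The two regrets add up to at least $h/2$, so one of them is at least $h/4$.

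For (4), take $h=B$. If $b=0$, the difference of sums is $(B-X)/2$ and $z=1$. If $b=1$, it is at least $3X/2$ and $z\ge1/2$. The two values add up to at least $B/2$. ∎

This contradicts Theorems 1 and 4 of [RFT]. Their proofs use the inequality $|T(i^*)-\tau|\le K/c$ [RFT, Eq. (9)]. However, equal spending does not imply nearly equal duration: in the example with $h=B$, we have $T(1)=B$ and $T(2)=2B$.

## 4 One algorithm for stochastic and adversarial BwK

The algorithm groups rounds into blocks, and each block is one step of EXP3++. We index rounds by $t$ and steps by $k$. Let $N_k(j)$ be the number of the first $k$ steps that use action $j$, and let $\bar x_k(j)$ be the average feedback in those steps.

> **Algorithm 1: EXP3++ with a cost coin.**
> Set $\hat L_K=0$ and $\gamma_k=\frac12\sqrt{\log K/(kK)}$. For $k=1,2,\dots$:
>
> 1. **Choose.** If $k\le K$, let $a_k=k$. Otherwise draw $a_k$ from the distribution $\tilde p_k$ defined below.
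> 2. **Play.** Play $a_k$ repeatedly. After each round $t$, toss a fresh coin $H_t\in\{0,1\}$ with mean $c_t(a_k)$. When $H_t=1$, end the block with feedback $x_k=c\,e_t(a_k)\in[0,1]$.
> 3. **Update.** If $k>K$, set $\hat\ell_k(j)=(1-x_k)\mathbf 1\{a_k=j\}/\tilde p_k(j)$ and $\hat L_k=\hat L_{k-1}+\hat\ell_k$.

For $k>K$, let $[\mathrm{LCB}_k(j),\mathrm{UCB}_k(j)]$ be the intersection of $[0,1]$ with the interval $\bar x_{k-1}(j)\pm w_k(j)$, where

$$w_k(j)=\sqrt{\frac{\log(Kk^3)}{2N_{k-1}(j)}}.$$

The gap estimates and exploration rates are

$$\hat d_k(j)=\max\Big\{0,\ \max_l \mathrm{LCB}_k(l)-\mathrm{UCB}_k(j)\Big\},\qquad
\epsilon_k(j)=\min\Bigg\{\frac1{2K},\ \gamma_k,\ \frac{256\log k}{k\,\hat d_k(j)^2}\Bigg\}.$$

The last entry is $+\infty$ when $\hat d_k(j)=0$. The sampling distribution is given by

$$p_k(j)=\frac{\exp(-\gamma_k\hat L_{k-1}(j))}{\sum_l\exp(-\gamma_k\hat L_{k-1}(l))},\qquad
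\tilde p_k(j)=\Big(1-\sum_l\epsilon_k(l)\Big)p_k(j)+\epsilon_k(j).$$

The coin converts spending into a count of blocks. If $Z_t$ is bounded and determined before $H_t$ is tossed, then

$$\mathbf E[H_tZ_t]=\mathbf E[c_t(i_t)Z_t].\tag{5}$$

Both $\{t\le\tau\}$ and $\{t\le\tau+1\}$ are determined before that toss.

We begin with the stochastic guarantee.

**Theorem 2.** *There is an absolute constant $C$ such that, in every stochastic instance, Algorithm 1 satisfies*

$$R\le C\sum_{i:\Delta(i)>0}\Bigg(\frac{\log^2n}{c^2\Delta(i)}+\frac{K}{c^4\Delta(i)^3}\Bigg)+\frac2c .$$

*Proof.* Given the past and $a_k=i$, the law of $x_k$ depends only on $i$. Summing over the number $l$ of tails in the block, its mean is

$$\sum_{l\ge0}(1-\rho(i))^l\,\mathbf E\big[c_t(i)\cdot c\,e_t(i)\big]=\frac{c\,\mu(i)}{\rho(i)}=c\,e(i).$$

Thus EXP3++ faces an ordinary stochastic bandit with gaps $c\Delta(i)$. Each head ends one block, so (5) gives

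$$W=\mathbf E\sum_{t\le\tau+1}H_t\Delta(i_t)\le\sum_i\Delta(i)\,\mathbf E N_n(i).$$

Lemma 5 in the Appendix shows that an action with gap $d>0$ has $\mathbf EN_n(i)\le C(\log^2n/d^2+K/d^4)$. Substitute $d=c\Delta(i)$ and use (3). ∎

This is the first bound in (1), since the other terms do not depend on $B$. The $O(\cdot)$ in [RFT] likewise absorbs a term independent of $B$, namely $\Delta(i)t_{\min}(i)$ from Lemmas 13 and 14 there.

The same algorithm has the following adversarial guarantee.

**Theorem 3.** *Against every adversary, Algorithm 1 satisfies*

$$R\le\frac{5\sqrt{BK\log K}+S}{c}.$$

*Proof.* Fix an action $i$, and write $G$ for the algorithm's gain. Let $V_t\in[0,1]$ be the mean feedback of a block that starts in round $t$ and uses $i$. Conditioning on its first coin gives

$$V_t=c\,r_t(i)+(1-c_t(i))V_{t+1}.$$

Put $\delta_t=c_t(i)-c_t(i_t)$, with positive and negative parts $\delta_t^\pm$. Summing the recursion,

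$$c\sum_{t\le\tau}r_t(i)=V_1-V_{\tau+1}+\sum_{t\le\tau}c_t(i)V_{t+1}\le V_1+\sum_{t\le\tau}c_t(i_t)V_{t+1}+\sum_{t\le\tau}\delta_t^+ .$$

We have $c\,r_t(i)\le c_t(i)$, and the player spends more than $B-1$. So, if $T(i)>\tau$,

$$c\sum_{\tau<t\le T(i)}r_t(i)\le B-\sum_{t\le\tau}c_t(i)\le1+\sum_{t\le\tau}\delta_t^- .$$

Let $s_k$ be the first round of block $k$. Let $M=1+\sum_{t\le\tau}H_t$ be the index of the block containing round $\tau+1$. The last two displays and (5) give

$$c\,G(i)\le 1+S+\mathbf E\Big[V_1+\sum_{t\le\tau}H_tV_{t+1}\Big]=1+S+\mathbf E\sum_{k\le M}V_{s_k}.$$

Two more applications of (5) give

$$\mathbf E\sum_{k\le M}x_k\le1+c\,\mathbf E\sum_{t\le\tau}H_te_t(i_t)=1+c\,G,\qquad \mathbf EM\le B+1 .$$

The event $\{M\ge k\}$ says that the first $k-1$ blocks fit in the budget, so $M\le n$ is a stopping time. Lemma 6 in the Appendix gives

$$\mathbf E\sum_{k\le M}(V_{s_k}-x_k)\le K+4\sqrt{\mathbf E[M]\,K\log K}.$$

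Combining these inequalities,

$$c\,(G(i)-G)\le S+K+2+4\sqrt{(B+1)K\log K}.$$

If $B>25K\log K$, then $K+2\le0.6\sqrt{BK\log K}$ and $4\sqrt{B+1}\le4.1\sqrt B$, which proves the claim. Otherwise $c\,G(i)\le B\le5\sqrt{BK\log K}$. ∎

The second bound in (1) therefore holds whenever $S=O(\sqrt{BK\log K/c})$. This includes costs that vary arbitrarily over time but are common to all actions. In that case the dependence on $c$ improves from $c^{-3/2}$ to $c^{-1}$. By Theorem 1, the linear dependence on $S$ cannot be improved.

## 5 BwK without the coin

After efficiencies are multiplied by $c$, EXP3++.BwK with $\alpha=3$ and $\beta=256/c^2$ differs from Algorithm 1 in two ways.

- Every block is a single round.
- The confidence interval is centred at $c\,\bar r/\bar c$, where $\bar r$ and $\bar c$ are the action's empirical mean reward and cost. Its half-width is
$$w'=\frac{c\,(1+1/\lambda)\,w}{\lambda-w},$$
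where $w=w_k(j)$ and $\lambda\in(0,c]$ is a parameter.

We correct three slips in its pseudocode. We define $\tilde p_k$ as in Section 4, so that it sums to one. We cap exploration at $\gamma_k$, as in [SL] and the proof of [RFT, Lemma 8]. We take $w'=\infty$ when $w\ge\lambda$.

**Theorem 4.** *EXP3++.BwK has the following properties.*

*(a) For every adversary and every action $i$,*
$$\mathbf E\sum_{t\le\tau}\big(e_t(i)-e_t(i_t)\big)\le5\sqrt{BK\log K/c^3}.$$

*(b) In a stochastic instance with $\mathbf E\,e_t(i)=e(i)$ for all $i$, the first bound in (1) holds as $B\to\infty$. This covers the case where each action has a fixed cost.*

*(c) There is a stochastic instance on which its regret is at least $B/4-O(\sqrt B)$ for integer $B$.*

All three parts follow from Lemmas 5 and 6, as shown in Section 7.3. The hypothesis in (b) says that the mean of a ratio equals the ratio of the means. It is used implicitly in the martingale claim of [RFT, Lemma 11], and part (c) shows that it cannot simply be dropped. The coin removes the need for it.

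## 6 Conclusion

Repeating an action until a cost-biased coin lands heads turns single-resource BwK into an ordinary bandit problem. Two short lemmas on EXP3++ then give the stochastic guarantee sought in [RFT], together with an adversarial guarantee that includes the necessary cost-spread term. The reduction in Theorem 2 applies to any stochastic MAB algorithm. We have not determined the optimal dependence on $c$.

## 7 Appendix

Let $\mathcal F_k$ be the history through step $k$. The two lemmas concern only steps 1 and 3 of Algorithm 1, with feedback in $[0,1]$. We use Hoeffding's inequality [H]: an average of $N$ i.i.d. variables in $[0,1]$ differs from its mean by more than $w$ with probability at most $2\exp(-2Nw^2)$.

### 7.1 Proof of Theorem 2: the bandit estimate

**Lemma 5.** *Suppose that, given the past and the chosen action, the feedback has a law depending only on that action. If the mean of action $i$ is $d>0$ below the largest mean, then $\mathbf EN_n(i)\le C(\log^2n/d^2+K/d^4)$ for an absolute constant $C$.*

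*Proof.* We may assume $n>K$. Fix any optimal action $*$. Let $\mathcal E_k$ be the event that all $K$ intervals at step $k$ contain their means. We use two facts about these subintervals of $[0,1]$.

- **(I)** $\mathbf P(\mathcal E_k^c)\le2/k^2$. This follows from Hoeffding's inequality and a union bound over $K$ actions and at most $k$ sample sizes.
- **(II)** If $k\le n$ and $N_{k-1}(j)\ge m:=\lceil128\log n/d^2\rceil$, the interval of $j$ has length at most $d/4$. This holds because $Kk^3\le n^4$.

On $\mathcal E_k$ we have $\hat d_k(i)\le d$ and $\hat d_k(*)=0$. Since

$$\mathbf EN_n(i)\le1+\sum_{K<k\le n}\mathbf E\big[\epsilon_k(i)+p_k(i)\big],$$

it suffices to bound the exploration rates and the weights.

**Exploration.** Suppose $\mathcal E_k$ holds. If both $i$ and $*$ have been chosen at least $m$ times, then $\hat d_k(i)\ge d/2$ by (II). In any case $\epsilon_k(i)\le\epsilon_k(*)$, so $\epsilon_k(i)$ is at most both $\tilde p_k(i)$ and $\tilde p_k(*)$. Therefore

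$$\epsilon_k(i)\le\mathbf 1_{\mathcal E_k^c}+\frac{1024\log k}{kd^2}+\sum_{j\in\{i,*\}}\tilde p_k(j)\,\mathbf 1\{N_{k-1}(j)<m\}.$$

The $j$-th term of the last sum has expectation $\mathbf P(a_k=j,\ N_{k-1}(j)<m)$. This event occurs for at most $m$ values of $k$. Hence

$$\sum_{K<k\le n}\mathbf E\,\epsilon_k(i)\le1+\frac{1024\log^2n}{d^2}+2m.\tag{6}$$

**Weights.** Fix $k\ge2K+2$, and put

$$q=\min\Big\{\frac1{2K},\ \gamma_k,\ \frac{16\log k}{kd^2}\Big\},\qquad\theta=\frac{dq}4 .$$

For $K\le s<k$, let $A_s\in\mathcal F_{s-1}$ be the event that $\tilde p_u(i)\ge q$ and $\tilde p_u(*)\ge q$ for all $K<u\le s$.

For $K<u<k$, both $\epsilon_u(i)$ and $\epsilon_u(*)$ are at least $q$ in each of two cases:

- when $u\le kd^2/\log k$, because $\hat d_u\le1\le\log u$;
- when $\mathcal E_u$ holds, because $(\log u)/u$ decreases for $u\ge3$.

By (I),

$$\mathbf P(A_{k-1}^c)\le\sum_{u\ge3,\ u>kd^2/\log k}\frac2{u^2}\le\frac{4\log k}{kd^2}.$$

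Let $Y_s=\hat\ell_s(i)-\hat\ell_s(*)$. At most one of its two terms is nonzero. So on $A_s$,

$$|Y_s|\le1/q,\qquad\mathbf E[Y_s\mid\mathcal F_{s-1}]=d,\qquad\mathbf E[Y_s^2\mid\mathcal F_{s-1}]\le2/q .$$

Since $\exp(-y)\le1-y+y^2$ for $|y|\le1$, we get

$$\mathbf E[\mathbf 1_{A_s}\exp(-\theta Y_s)\mid\mathcal F_{s-1}]\le\mathbf 1_{A_s}\Big(1-\theta d+\frac{2\theta^2}q\Big)\le\mathbf 1_{A_{s-1}}\exp(-d^2q/8).$$

Let $D=\sum_{K<s<k}Y_s$, a sum of at least $k/2$ terms. Iterating gives

$$\mathbf E[\mathbf 1_{A_{k-1}}\exp(-\theta D)]\le\exp(-kd^2q/16).$$

Because $0\le\theta\le\gamma_k$,

$$p_k(i)\le\min\{1,\exp(-\gamma_kD)\}\le\exp(-\theta D).$$

Taking one term for each possible value of $q$, we conclude that

$$\mathbf E\,p_k(i)\le\frac{4\log k}{kd^2}+\exp\Big(-\frac{kd^2}{32K}\Big)+\exp\Big(-\frac{d^2}{32}\sqrt{\frac{k\log K}K}\Big)+\frac1k .$$

For $b>0$, comparison with integrals gives $\sum_{k\ge1}\exp(-bk)\le1/b$ and $\sum_{k\ge1}\exp(-b\sqrt k)\le2/b^2$. The last display therefore sums over $k\le n$ to $O(\log^2n/d^2+K/d^4)$. The steps $K<k<2K+2$ add at most $K+1$. Together with (6), this proves the lemma. ∎

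### 7.2 Proof of Theorem 3: the bandit estimate

**Lemma 6.** *Let $v_k\in[0,1]^K$ be $\mathcal F_{k-1}$-measurable, with $\mathbf E[x_k\mid\mathcal F_{k-1},a_k]=v_k(a_k)$. Whatever confidence intervals are used, every action $i$ and every bounded stopping time $M\ge1$ satisfy*

$$\mathbf E\sum_{k\le M}(v_k(i)-x_k)\le K+4\sqrt{\mathbf E[M]\,K\log K}.$$

*Proof.* For $k\ge K$, let

$$\Phi_k(\gamma)=-\frac1\gamma\log\Big(\frac1K\sum_j\exp(-\gamma\hat L_k(j))\Big).$$

Then $\Phi_K=0$ and $\Phi_k(\gamma)\le\hat L_k(i)+(\log K)/\gamma$. By the power mean inequality, $\Phi_k$ is nonincreasing in $\gamma$. Using $\log y\le y-1$, and $\exp(-y)\le1-y+y^2/2$ for $y\ge0$, we obtain for $k>K$

$$\Phi_k(\gamma_k)-\Phi_{k-1}(\gamma_{k-1})\ge-\frac1{\gamma_k}\log\sum_jp_k(j)\exp(-\gamma_k\hat\ell_k(j))\ge\langle p_k,\hat\ell_k\rangle-\frac{\gamma_k}2\langle p_k,\hat\ell_k^{\,2}\rangle .$$

Summing, on every sample path,

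$$\sum_{K<k\le M}\big(\langle p_k,\hat\ell_k\rangle-\hat\ell_k(i)\big)\le\frac{\log K}{\gamma_M}+\sum_{K<k\le M}\frac{\gamma_k}2\langle p_k,\hat\ell_k^{\,2}\rangle .$$

Given $\mathcal F_{k-1}$, the vector $\hat\ell_k$ has mean $\ell_k=1-v_k$. Since $p_k/2\le\tilde p_k\le p_k+\gamma_k$,

$$\mathbf E[\langle p_k,\hat\ell_k^{\,2}\rangle\mid\mathcal F_{k-1}]\le2K,\qquad
\mathbf E[v_k(i)-x_k\mid\mathcal F_{k-1}]\le\langle p_k,\ell_k\rangle-\ell_k(i)+K\gamma_k .$$

The event $\{k\le M\}$ lies in $\mathcal F_{k-1}$, and the first $K$ steps contribute at most $K$. Hence

$$\mathbf E\sum_{k\le M}(v_k(i)-x_k)\le K+\mathbf E\Big[\frac{\log K}{\gamma_M}+2K\sum_{k\le M}\gamma_k\Big]\le K+4\,\mathbf E\sqrt{MK\log K}.$$

Jensen's inequality completes the proof. ∎

### 7.3 Proof of Theorem 4

(a) Apply Lemma 6 with $v_t(j)=c\,e_t(j)$ and $M=\tau+1\le B/c+1$. Removing the last round changes the sum by at most $1$, so

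$$c\,\mathbf E\sum_{t\le\tau}(e_t(i)-e_t(i_t))\le K+1+4\sqrt{(B/c+1)K\log K}.$$

The left side is also at most $B/c$. Conclude as in the last step of Theorem 3, with $B/c$ in place of $B$.

(b) By hypothesis, the feedback of action $j$ has mean $c\,e(j)$, so the gap of $i$ is $d=c\Delta(i)$. We check facts (I) and (II) for the new intervals.

If $|\bar r-\mu|\le w$ and $|\bar c-\rho|\le w$, then

$$c\,\Big|\frac{\bar r}{\bar c}-\frac\mu\rho\Big|=\frac c{\bar c}\,\Big|(\bar r-\mu)-\frac\mu\rho(\bar c-\rho)\Big|\le(1+1/c)\,w\le w'.$$

So (I) holds with $4/k^2$ in place of $2/k^2$, which changes only constants.

If $w\le\lambda^2\Delta(i)/32$, then $w\le\lambda/2$ and $w'\le4cw/\lambda^2\le d/8$. So (II) holds with $m=\lceil2048\log n/(\lambda^4\Delta(i)^2)\rceil$. The value of $m$ enters the bound of Lemma 5 only through (6).

Finally, $W\le\sum_i\Delta(i)\mathbf EN_n(i)$ because costs are at most $1$. By (3), the bound of Theorem 2 holds with the additional term $O\big(\sum_{i:\Delta(i)>0}\log n/(\lambda^4\Delta(i))\big)$. This term is of lower order in $B$.

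(c) Let $K=2$ and $c=1/4$, and let every reward be $1$. Action 1 costs $1/2$. Action 2 costs $1/4$ or $1$ with equal probability. Then $e(1)=2$, $e(2)=8/5$ and $\rho(2)\Delta(2)=1/4$.

The mean feedback is $1/2$ for action 1 and $5/8$ for action 2, so it ranks the actions in the wrong order. Lemma 6 with $M=B$ and $i=2$ gives $\mathbf EN_B(1)=O(\sqrt B)$. The first $B$ rounds are always completed, so

$$W\ge\tfrac14\mathbf EN_B(2)=B/4-O(\sqrt B).$$

By (2), the algorithm earns at most $2(B+1)-W$. Always playing action 1 earns $2B$, so the regret is at least $W-2$. ∎
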